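\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}

\title{Stochastic Gradient Descent Globally Minimizes Sum-Log-Concave Losses:\\ Dimension-Free Guarantees and Exact Complexity}
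\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global minimization of the expected log-loss of a sum of log-concave functions. This non-convex class contains mixtures of logistic experts, sigmoid belief networks and checkered regression. We prove that plain stochastic gradient descent (SGD), with one component drawn from its posterior at each step, is a global optimizer for the whole class. If the log-losses of the components are $B$-Lipschitz on a domain of diameter $D$, then SGD reaches an $\varepsilon$-global minimizer from any initial point in at most $(2/\varepsilon)\exp(B^2D^2/(2\varepsilon))$ expected steps. The bound does not depend on the dimension, the number of components or the data distribution. With a ridge penalty and restarts, the time is polynomial in $1/\varepsilon$. We also determine the dimension-free oracle complexity of the class over a ball of radius $R$. It equals $\exp((1+o(1))B^2R^2/(4e\varepsilon))$, for two components as for arbitrarily many, so the exponent of restarted SGD is optimal up to a factor $e$. As applications, we obtain global guarantees for checkered regression on arbitrary bounded data and for REINFORCE with log-linear policies in arbitrary environments.
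\end{abstract}

\section{Introduction}

Many statistical models would be trained by convex optimization if their hidden variables were observed. Summing over these variables gives a likelihood that is a sum of log-concave functions, and the log-loss is no longer convex. \citet{achab} called such likelihoods \emph{sum-log-concave} and set out to extend the global theory of gradient descent to them. He proved a generalized convexity inequality and used it to analyze the cross gradient descent (XGD) algorithm. However, his guarantee compares the iterates only with a set of points determined by a hyperparameter, and this set need not contain a good solution.

Other theories do not settle the global problem. General analyses of EM and its stochastic variants give stationary points \citep{cappe,karimi} or local convergence \citep{bala}. Global bounds for Langevin dynamics involve a spectral gap or a Cheeger constant, which can be exponentially small in the dimension \citep{raginsky,zlc}; the dimension-free version of \citet{muzellec} relies on a kernel penalty with decaying spectrum. \citet{azizian} characterize the global hitting time of SGD by large deviations, for a fixed landscape with non-degenerate noise, as the step size tends to zero. Dimension-free guarantees for halfspaces and neural networks have been obtained by exhaustive or random search over subsamples \citep{bendavidsimon,zlwj}. In the latter work the exponent is of order $\varepsilon^{-2}\log(1/\varepsilon)$ already for halfspaces.

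We show that sum-log-concavity and a Lipschitz bound suffice for global convergence of the standard algorithm. Achab's inequality contains a Kullback--Leibler term, which the analysis of XGD discards. This term is exactly the cost of the change of measure under which SGD draws its hidden variables from their posterior at the optimum. Under the new measure, SGD solves a convex problem. It follows that the probability of reaching the global optimum is at least of order $\exp(-\text{regret})$, where the regret is that of online convex optimization and does not depend on the dimension.

\paragraph{Key contributions} We prove the following results.
\begin{enumerate}
\item Constant-step SGD reaches an $\varepsilon$-global minimizer in dimension-free time, without restarts, added noise or overparameterization (Theorem~\ref{thm:sgd}). Every regret bound yields a similar guarantee (Theorem~\ref{thm:regret}), and a ridge penalty makes the time polynomial in $1/\varepsilon$ (Theorem~\ref{thm:ridge}).
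\item The oracle complexity $Q(\varepsilon)$ of the class satisfies $\varepsilon\log Q(\varepsilon)\to B^2R^2/(4e)$ (Theorem~\ref{thm:exact}). The optimal algorithm combines gradient steps with randomly tilted cross gradient steps. This answers, in the minimax sense, the first two questions in the conclusion of \citet{achab}: how to choose the hyperparameter of XGD, and how to combine XGD with gradient descent.
\item Checkered regression and REINFORCE reach the best parameter of their class up to $\varepsilon$, with no realizability assumption (Section~\ref{sec:app}).
\end{enumerate}
All our guarantees concern the best iterate, not the last one.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrices), $\Ball(v,r)$ for the closed ball of center $v$ and radius $r$, and $\Pi$ for the projection onto the parameter set $\Theta$. We set $x_+=\max(x,0)$. The sigmoid is $\sigma(x)=1/(1+e^{-x})$, and the SoftArgMax vector $\vec\sigma(z)$ has entries $\sigma_j(z)=e^{z_j}/\sum_i e^{z_i}$. The Kullback--Leibler divergence is $\KL$. A point $\theta\in\Theta$ is an \emph{$\varepsilon$-minimizer} of $F$ if $F(\theta)\le\inf_\Theta F+\varepsilon$.

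\section{Motivation}

\subsection{Sum-log-concave models in machine learning}

Products of sigmoids and SoftArgMax entries with linear arguments are log-concave. The following likelihoods are therefore sum-log-concave in their weights.

\begin{example}[Mixtures of experts]
A mixture of logistic experts predicts $p(y|x)=\sum_s\sigma_s(Ux)\,\sigma_y(W_sx)$.
\end{example}

\begin{example}[Sigmoid belief networks]
Binary units $h_1,\dots,h_N\in\{\pm1\}$ have the joint law $\prod_j\sigma(h_j\ip{w_j}{(x,h_1,\dots,h_{j-1})})$, and the likelihood is the sum over the unobserved units \citep{neal}. The depth is arbitrary.
\end{example}

\begin{example}[Checkered regression]\label{ex:cr}
The classifier of \citet{achab} has $c$ classes and parameters $\Omega_1,\dots,\Omega_m\in\R^{c\times d}$. It predicts
\[
p_\Omega(y|x)=\sum_{\substack{\upsilon\in\{0,\dots,c-1\}^m\\ \upsilon_1+\dots+\upsilon_m\equiv y\ (\mathrm{mod}\ c)}}\ \prod_{k=1}^m\sigma_{\upsilon_k}(\Omega_kx).
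\]
The case $m=1$ is logistic regression, and $m=c=2$ is a smooth XOR of two halfspaces.
\end{example}

\subsection{A problem that exact gradients cannot solve}

A dimension-free guarantee must use the components of the sum. Knowing the objective locally is not enough.

\begin{example}[Hidden direction]\label{ex:cap}
Let $u\in\R^d$ be a unit vector. For $\theta\in\Ball(0,1)$, put $z=\ip{u}{\theta}$ and
\[
p_\pm(\theta)=\sigma(\pm2z)\exp\big(\tfrac15(z-\tfrac12)_+^2\big).
\]
Since $\cosh^{-2}(1)>2/5$, the functions $-\log p_\pm$ are convex in a neighborhood of the ball. They are $2$-Lipschitz on the ball. The log-loss $F=-\log(p_++p_-)=-\frac15(z-\frac12)_+^2$ has minimum $-1/20$ and vanishes on $\{z\le1/2\}$. For a uniformly random $u$, a given point of the ball has $z\ge1/2$ with probability at most $e^{-d/8}$. By a union bound, an algorithm that only evaluates $F$ and its derivatives in the ball needs at least $\frac12e^{d/8}-1$ evaluations to find a point with $F<0$ with probability $1/2$.
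\end{example}

This lower bound applies to gradient descent with any restarts or injected noise, including Langevin dynamics. We will see that the noise obtained by sampling a component avoids it.

\section{Main assumption}

\subsection{Expected log-losses of sum-log-concave functions}

We work with averages over data of the functions considered by \citet{achab}.

\begin{assumption}\label{ass}
The set $\Theta\subseteq\R^d$ is nonempty, closed and convex, $\xi$ is a random data point, and
\[
F(\theta)=\E_\xi f(\theta;\xi),\qquad f(\theta;\xi)=-\log\sum_{s=1}^Se^{-\ell_s(\theta;\xi)},
\]
with $f(\theta;\cdot)$ integrable. Each partial loss $\ell_s$ is measurable in $\xi$, and is convex and differentiable in $\theta$ on an open convex set containing $\Theta$. Moreover, $\|\nabla\ell_s(\theta;\xi)\|\le B$ for all $\theta\in\Theta$.
\end{assumption}

The \emph{posterior} is $\pi_s(\theta;\xi)=e^{f(\theta;\xi)-\ell_s(\theta;\xi)}$. Let $P_\theta$ be the law of $(\xi,s)$ when $s$ is drawn from $\pi(\theta;\xi)$, and let $\E_\theta$ be the corresponding expectation. We regard
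\[
\ell_\theta=\ell_s(\theta;\xi)\qquad\text{and}\qquad g_\theta=\nabla\ell_s(\theta;\xi)
\]
as functions of $(\xi,s)$. Then $\nabla f=\sum_s\pi_s\nabla\ell_s$ and $\nabla F(\theta)=\E_\theta g_\theta$. In particular, $f$ and $F$ are $B$-Lipschitz on $\Theta$. For $\lambda\ge0$, we write $F_\lambda=F+\frac\lambda2\|\cdot\|^2$.

\subsection{Oracle complexity}

An algorithm may draw independent data points. A \emph{query} consists of a point $\theta\in\Theta$ and a data point $\xi$ already drawn. It returns $\ell_s(\theta;\xi)$ and $\nabla\ell_s(\theta;\xi)$ for all $s$.

\begin{definition}[Complexity]
Fix $B,R>0$. Let $Q_S(\varepsilon)$ be the least number of queries with which a randomized algorithm can return an $\varepsilon$-minimizer with probability at least $1/2$, in every dimension and for every instance of Assumption~\ref{ass} with $\Theta=\Ball(0,R)$ and at most $S$ components. For $S=\infty$, any finite number of components is allowed.
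\end{definition}

\begin{remark}[Selecting the best iterate]\label{rem:select}
Given $M$ candidates in $\Theta=\Ball(0,R)$, choose the one with the smallest empirical loss on $\lceil8B^2R^2\log(8M)/t^2\rceil$ fresh data points. We have $|f(\theta;\xi)-f(0;\xi)|\le BR$, and the subtracted term is common to all candidates. By Hoeffding's inequality, the loss of the chosen candidate is within $t$ of the best one with probability at least $3/4$.
\end{remark}

\section{The stochastic cross gradient algorithm}

This section defines the algorithm, states the inequality that replaces convexity, and derives the global guarantees.

\subsection{Sampled cross gradients}

For a probability vector $\mu$, the \emph{cross gradient} of \citet{achab} is $\nabla^\mu f=\sum_s\mu_s\nabla\ell_s$. XGD follows it for a fixed $\mu$. We instead take for $\mu$ a point mass drawn from the current posterior. Given $\theta_0\in\Theta$ and $\gamma>0$, the iterates are
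\begin{equation}\label{eq:sgd}
\boxed{(\xi_t,s_t)\sim P_{\theta_{t-1}},\qquad g_t=\nabla\ell_{s_t}(\theta_{t-1};\xi_t),\qquad\theta_t=\Pi(\theta_{t-1}-\gamma g_t).}\tag{SGD}
\end{equation}
The vector $g_t$ is an unbiased estimate of $\nabla F(\theta_{t-1})$, so this is ordinary projected SGD. The algorithm is classical: it is the gradient form of stochastic EM \citep{celeux} and the learning rule of \citet{neal}. A step costs one posterior draw, which is cheap when $S$ is small or dynamic programming applies, but can be expensive in other models. We write $\mathcal F_t$ for the history up to step $t$.

\subsection{Exponential cross convexity}

A convex function satisfies $\E_\theta\ip{g_\theta}{\theta-\eta}\ge F(\theta)-F(\eta)$. In our class, the same inequality holds with the mean replaced by the logarithm of an exponential moment.

\begin{lemma}[Exponential cross convexity]\label{lem:exp}
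Under Assumption~\ref{ass}, for all $\theta,\eta\in\Theta$,
\[
\E_\theta\,e^{\ip{g_\theta}{\theta-\eta}}\ \ge\ \E_\theta\,e^{\ell_\theta-\ell_\eta}\ \ge\ e^{F(\theta)-F(\eta)}.
\]
\end{lemma}

\begin{proof}
The first inequality is the convexity of each $\ell_s$. By the definition of the posterior,
\begin{equation}\label{eq:id}
\E_\theta\big[e^{\ell_\theta-\ell_\eta}\,\big|\,\xi\big]=e^{f(\theta;\xi)}\sum_se^{-\ell_s(\eta;\xi)}=e^{f(\theta;\xi)-f(\eta;\xi)}.
\end{equation}
Jensen's inequality in $\xi$ gives the second inequality.
\end{proof}

For fixed $\xi$, the cross convexity inequality of \citet[Lemma~1]{achab} reads
\[
f(\theta)-f(\eta)\le\ip{\nabla^\mu f(\theta)}{\theta-\eta}-\KL(\mu\,\|\,\pi(\theta))\qquad\text{for }\mu=\pi(\eta).
\]
The maximum of the right-hand side over $\mu$ is the logarithm of the conditional exponential moment. Thus Lemma~\ref{lem:exp} is a dual form of that inequality, in which the unknown posterior $\pi(\eta)$ no longer appears. Identity~\eqref{eq:id} is the standard importance sampling identity for missing data; such weights are accumulated along a data stream in sequential imputation \citep{kong}.

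\subsection{Convergence analysis}

\begin{theorem}[Global convergence of SGD]\label{thm:sgd}
Under Assumption~\ref{ass}, run \eqref{eq:sgd} from any $\theta_0\in\Theta$. Let $\eta\in\Theta$ be arbitrary, suppose that $\Delta=\varepsilon-\gamma B^2/2>0$, and let $\tau=\inf\{t\ge0:F(\theta_t)\le F(\eta)+\varepsilon\}$.
\begin{enumerate}[(i)]
\item If $\Theta\subseteq\Ball(\eta,D)$, then $\E\tau\le\Delta^{-1}e^{D^2/(2\gamma)}$. In particular, $\gamma=\varepsilon/B^2$ gives
\[
\E\tau\le\frac2\varepsilon\exp\Big(\frac{B^2D^2}{2\varepsilon}\Big).
\]
\item If $\|\theta_0-\eta\|\le R$, then $\Prob(\tau\le T)\ge e^{-R^2/(2\gamma)}-e^{-\Delta T}$ for every $T\ge1$.
\item If $\Theta$ is compact, then $\liminf_{t\to\infty}F(\theta_t)\le\min_\Theta F+\gamma B^2/2$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_t=\exp(-\|\theta_t-\eta\|^2/(2\gamma))\in(0,1]$. The projection does not increase the distance to $\eta$, so
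\[
V_t\ge V_{t-1}\exp\big(\ip{g_t}{\theta_{t-1}-\eta}-\gamma B^2/2\big).
\]
On the event $\{\tau\ge t\}\in\mathcal F_{t-1}$, we have $F(\theta_{t-1})>F(\eta)+\varepsilon$. Lemma~\ref{lem:exp} then gives
\begin{equation}\label{eq:drift}
\E[V_t\,|\,\mathcal F_{t-1}]\ge e^{\Delta}V_{t-1}.
\end{equation}

\textbf{(i)} Here $V_{t-1}\ge e^{-D^2/(2\gamma)}$. By \eqref{eq:drift},
\[
1\ge\E V_{T\wedge\tau}-V_0=\sum_{t=1}^T\E\big[(V_t-V_{t-1})\mathbf 1_{\tau\ge t}\big]\ge\Delta e^{-D^2/(2\gamma)}\,\E[T\wedge\tau].
\]
Let $T\to\infty$.

\textbf{(ii)} By \eqref{eq:drift}, $e^{-\Delta(t\wedge\tau)}V_{t\wedge\tau}$ is a submartingale. Hence $e^{-R^2/(2\gamma)}\le V_0\le\Prob(\tau\le T)+e^{-\Delta T}$.

\textbf{(iii)} Take for $\eta$ a minimizer. By (i) and the Markov property, the iterates visit the set of $\varepsilon$-minimizers infinitely often, almost surely. Let $\varepsilon$ decrease to $\gamma B^2/2$ along a sequence.
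\end{proof}

\begin{remark}\label{rem:restart}
Statement (iii) is the classical guarantee for constant-step subgradient methods on \emph{convex} functions, with the same constant \citep[see][]{nedic}. For (ii), fix $a\in(0,1)$ and take $\gamma=2(1-a)\varepsilon/B^2$. A run of $\lceil(R^2/(2\gamma)+\log2)/(a\varepsilon)\rceil$ steps then succeeds with probability at least $\frac12\exp(-B^2R^2/(4(1-a)\varepsilon))$. Since $a$ is arbitrary, restarted SGD with the selection rule of Remark~\ref{rem:select} uses $\exp((1+o(1))B^2R^2/(4\varepsilon))$ queries.
\end{remark}

The argument is not tied to the Euclidean norm or to gradient steps.

\begin{theorem}[From regret to global convergence]\label{thm:regret}
Under Assumption~\ref{ass}, let $\eta$ minimize $F$. Consider an online algorithm that chooses $\theta_{t-1}\in\Theta$ after seeing losses $c_1,\dots,c_{t-1}$. Suppose that it guarantees $\sum_{t=1}^T(c_t(\theta_{t-1})-c_t(\eta))\le\mathcal R_T$ for every sequence of partial losses, where $\mathcal R_T$ is deterministic. Feed it $c_t=\ell_{s_t}(\cdot;\xi_t)$ with $(\xi_t,s_t)\sim P_{\theta_{t-1}}$. Then, with probability at least $\frac12e^{-\mathcal R_T}$,
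\[
\frac1T\sum_{t=1}^TF(\theta_{t-1})-\min_\Theta F\le\frac{\mathcal R_T+\log2}{T}.
\]
\end{theorem}

\begin{proof}
Let $X_t=\sum_{i\le t}(F(\theta_{i-1})-F(\eta))\ge0$ and $Y_t=\sum_{i\le t}(c_i(\theta_{i-1})-c_i(\eta))$. Applying Lemma~\ref{lem:exp} conditionally at each step gives $\E e^{Y_T-X_T}\ge1$. Since $Y_T\le\mathcal R_T$,
\[
e^{-\mathcal R_T}\le\E e^{-X_T}\le\Prob(X_T\le\mathcal R_T+\log2)+\tfrac12e^{-\mathcal R_T}.\qedhere
\]
\end{proof}

\subsection{Two polynomial regimes}

Strongly convex losses have logarithmic regret \citep{hazan}, so Theorem~\ref{thm:regret} suggests a polynomial success probability. To get a sharp exponent, we use the composite update of \citet{duchi}. The penalty below need not be large enough to make $F_\lambda$ convex.

\begin{theorem}[Ridge penalty]\label{thm:ridge}
Under Assumption~\ref{ass}, suppose that $0\in\Theta$. Let $\lambda>0$, $\kappa=B^2/(2\lambda)$ and $0<\varepsilon\le\kappa$. Start from $\theta_0=0$, draw $g_t$ as in \eqref{eq:sgd}, and set
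\[
\theta_t=\Pi\Big(\frac{t\theta_{t-1}-g_t/\lambda}{t+1}\Big),\qquad T=\Big\lceil\frac2\varepsilon\Big(\kappa\log\frac{2e\kappa}\varepsilon+\log2\Big)\Big\rceil.
\]
With probability at least $\frac12(\varepsilon/(e\kappa))^\kappa$, one of $\theta_0,\dots,\theta_T$ is an $\varepsilon$-minimizer of $F_\lambda$.
\end{theorem}

\begin{proof}
Let $\eta$ minimize $F_\lambda$ on $\Theta$. Comparing $\eta$ with $(1-a)\eta$ as $a\downarrow0$ gives $\|\eta\|\le B/\lambda$. Define
\[
W_t=\tfrac\lambda2\|\theta_t\|^2+\tfrac{\lambda(t+1)}2\|\theta_t-\eta\|^2,
\]
so that $W_0\le\kappa$. The point $\theta_t$ minimizes over $\Theta$ the $\lambda(t+1)$-strongly convex function $\ip{g_t}\theta+\frac\lambda2\|\theta\|^2+\frac{\lambda t}2\|\theta-\theta_{t-1}\|^2$. Comparing its values at $\theta_t$ and $\eta$, we obtain
\[
W_t\le W_{t-1}-\ip{g_t}{\theta_{t-1}-\eta}-\tfrac\lambda2\big(\|\theta_{t-1}\|^2-\|\eta\|^2\big)+\Big[\ip{g_t}{\theta_{t-1}-\theta_t}-\tfrac{\lambda t}2\|\theta_t-\theta_{t-1}\|^2\Big].
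\]
The bracket is at most $B^2/(2\lambda t)=\kappa/t$. Let $\tau$ be the index of the first $\varepsilon$-minimizer, and put $M_t=\exp(-W_t+\kappa\sum_{i=1}^t1/i-\varepsilon t)$. By Lemma~\ref{lem:exp}, $M_{t\wedge\tau}$ is a submartingale.

For $t\ge1$ and $a>0$, we have $\kappa\sum_{i\le t}1/i-at\le\kappa(1+\log t)-at\le\kappa\log(\kappa/a)$. Taking $a=\varepsilon$ gives $M_t\le(\kappa/\varepsilon)^\kappa$, which also holds at $t=0$. Taking $a=\varepsilon/2$ gives $M_T\le\frac12e^{-\kappa}$. Therefore
\[
e^{-\kappa}\le M_0\le(\kappa/\varepsilon)^\kappa\,\Prob(\tau\le T)+\tfrac12e^{-\kappa}.\qedhere
\]
\end{proof}

For fixed $\kappa$, restarts thus reach an $\varepsilon$-minimizer in $O(\varepsilon^{-\kappa-1}\log(1/\varepsilon))$ expected steps. Remark~\ref{rem:ridgelow} shows that no algorithm has an exponent below $\kappa-1/2$.

The second regime is that of components with similar gradients. Only their dispersion needs to enter the exponent, and the convex rate $B^2D^2/\varepsilon^2$ is recovered when $S=1$.

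\begin{proposition}[Small dispersion]\label{prop:disp}
Under Assumption~\ref{ass}, suppose that $\|\nabla\ell_s-\nabla f\|\le\nu\le B$ on $\Theta$. Let $\eta\in\Theta\subseteq\Ball(\eta,D)$ and $0<\varepsilon\le B^2D^2$. Set $\gamma=\varepsilon/(4B^2)$ and $q=\max(\nu^2/B^2,\gamma/D^2)\le1$. In \eqref{eq:sgd}, replace $g_t$ by $\nabla f+(\zeta_t/q)(g_t-\nabla f)$, where $\nabla f=\nabla f(\theta_{t-1};\xi_t)$ and the $\zeta_t$ are independent Bernoulli$(q)$ variables. Then the time $\tau$ of Theorem~\ref{thm:sgd} satisfies
\[
\E\tau\le\frac{8B^2D^2}{\varepsilon^2}\exp\Big(\frac12+\frac{2\nu^2D^2}\varepsilon\Big).
\]
\end{proposition}

\begin{proof}
Let $V_t=\exp(-q\|\theta_t-\eta\|^2/(2\gamma))$. The new direction has squared norm at most $2B^2+2\zeta_t\nu^2/q^2$, so
\[
\log(V_t/V_{t-1})\ge(q-\zeta_t)\ip{\nabla f}{\theta_{t-1}-\eta}+\zeta_t\ip{g_t}{\theta_{t-1}-\eta}-q\gamma B^2-\zeta_t\gamma\nu^2/q.
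\]
Exponentiate, average over $s_t$ using convexity and \eqref{eq:id}, and apply Jensen's inequality in $(\xi_t,\zeta_t)$. On $\{\tau\ge t\}$, this gives
\[
\E[V_t\,|\,\mathcal F_{t-1}]\ge V_{t-1}\exp(q\varepsilon-q\gamma B^2-\gamma\nu^2)\ge e^{q\varepsilon/2}V_{t-1}.
\]
As in Theorem~\ref{thm:sgd}(i), $\E\tau\le\frac2{q\varepsilon}e^{qD^2/(2\gamma)}$. Substituting $q$ and $\gamma$ finishes the proof.
\end{proof}

\section{The exact complexity of sum-log-concave optimization}

In the convex case, $Q_1(\varepsilon)$ is of order $B^2R^2/\varepsilon^2$ \citep{ny}. We now treat all other values of $S$. A second component makes the complexity exponential, and further components do not change the leading term of the exponent.

\begin{theorem}[Exact complexity]\label{thm:exact}
Fix $B,R>0$. For every $S\in\{2,3,\dots\}\cup\{\infty\}$,
\[
\lim_{\varepsilon\to0}\ \varepsilon\log Q_S(\varepsilon)=\frac{B^2R^2}{4e}.
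\]
For $S=\infty$, the limit is unchanged if $\xi$ is required to be constant.
\end{theorem}

Since $Q_2\le Q_S\le Q_\infty$, it suffices to prove the lower bound for $S=2$ and for constant $\xi$, and the upper bound for $S=\infty$.

\subsection{Lower bound}

We hide a well in a flat landscape, as in the classical lower bounds for global optimization \citep{ny}. The task is to do this with convex Lipschitz components.

\begin{lemma}[Hidden well]\label{lem:well}
Let $k\ge1$, $\lambda\ge0$, $\beta>0$ and $0<r<R$. Put $c_0=\frac{\beta^2}k\big(1-\frac{12\beta^2R^2}k\big)-\lambda$, and suppose that
\[
c_0r^2>2\varepsilon\qquad\text{and}\qquad\beta+2\beta^2R/k\le B.
\]
Then finding an $\varepsilon$-minimizer of $F_\lambda$ on $\Theta=\Ball(0,R)\subset\R^k$ with probability $1/2$ requires at least $\frac12(R/r)^k-1$ queries in the worst case. This holds for instances with $S=2$, and also for instances with constant $\xi$.
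\end{lemma}

\begin{proof}
Let $\mathcal A=\{\pm\beta/\sqrt k\}^k$. Given a function $h$, consider either of the following constructions.
\begin{enumerate}[(a)]
\item The data point $\xi$ is uniform on $\mathcal A$, and $\ell_\pm(\theta;\xi)=h(\theta)\mp\ip\xi\theta$. Put $\Lambda(\theta)=\E\log\cosh\ip\xi\theta$.
\item The data point is constant, and $\ell_a(\theta)=h(\theta)-\ip a\theta$ for $a\in\mathcal A$. Put $\Lambda(\theta)=\sum_i\log\cosh(\beta\theta_i/\sqrt k)$.
\end{enumerate}
In both cases $F=h-\Lambda$ up to an additive constant, and $\nabla\Lambda(0)=0$. We have $1-x^2\le(\log\cosh)''(x)\le1$. In case (a), we also have $\E\ip\xi v^4\le3\beta^4\|v\|^4/k^2$, and hence $\E[\ip\xi\theta^2\ip\xi v^2]\le3\beta^4\|\theta\|^2\|v\|^2/k^2$. In both cases it follows that
\begin{equation}\label{eq:hess}
\frac{\beta^2}k\Big(1-\frac{3\beta^2\|\theta\|^2}k\Big)I\preceq\nabla^2\Lambda(\theta)\preceq\frac{\beta^2}kI.
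\end{equation}

Let $\psi(x)=\frac{c_0}2\big(r-\sqrt{\|x\|^2+\zeta^2}\big)_+^2$, where $\zeta>0$ is so small that $\psi(0)>\varepsilon$. For $\eta\in\Theta$, take
\[
h(\theta)=\Lambda(\theta)-\tfrac\lambda2\|\theta\|^2-\psi(\theta-\eta).
\]
The function $\frac{c_0}2\|x\|^2-\psi(x)$ is convex and differentiable. Indeed, up to a constant, it is obtained by applying $t\mapsto\frac{c_0}2(t^2-(r-t)_+^2)$ to the convex function $\sqrt{\|x\|^2+\zeta^2}$, and the derivative $c_0\max(t,r)$ of this map is positive and nondecreasing. By \eqref{eq:hess}, $h$ is therefore convex on the open ball of radius $2R$. (If $\lambda=0$, then $h=\Lambda$ outside $\Ball(\eta,r)$, so $h$ is convex on all of $\R^k$.) On $\Theta$,
\[
\|\nabla\ell_s\|\le\beta+\beta^2R/k+\lambda R+c_0r\le\beta+2\beta^2R/k\le B.
\]
Thus Assumption~\ref{ass} holds, and $F_\lambda(\theta)=-\psi(\theta-\eta)$ up to a constant.

Take an algorithm making $Q$ queries, and fix its random choices and its data points. Run it on the instance with $\psi$ replaced by $0$. Its queries and its output are at most $Q+1$ points that do not depend on $\eta$. If $\eta$ is farther than $r$ from all of them, then the run on the instance indexed by $\eta$ is identical, and the output is not an $\varepsilon$-minimizer. For $\eta$ uniform on $\Theta$, the success probability is thus at most $(Q+1)(r/R)^k$.
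\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Fix $\delta\in(0,1)$, and take
\[
\lambda=0,\qquad r=R/\sqrt e,\qquad\beta=(1-\delta/4)B,\qquad k=\lfloor(1-\delta)B^2R^2/(2e\varepsilon)\rfloor.
\]
Since $(1-\delta/4)^2>1-\delta$ and $k\to\infty$, both conditions of Lemma~\ref{lem:well} hold for small $\varepsilon$. Hence at least $\frac12e^{k/2}-1$ queries are needed. Let $\varepsilon\to0$, and then $\delta\to0$.
\end{proof}

\begin{remark}[Ridge penalty]\label{rem:ridgelow}
Fix $B,\lambda$ and an integer $1\le k<2\kappa=B^2/\lambda$. Choose $\beta<B$ with $\beta^2/k>\lambda$. Then choose $R$ so small that $c_0>0$ and $\beta+2\beta^2R/k\le B$. Lemma~\ref{lem:well} with $r=2\sqrt{\varepsilon/c_0}$ gives a lower bound of order $\varepsilon^{-k/2}$. The optimal exponent in the setting of Theorem~\ref{thm:ridge} therefore lies between $\kappa-1/2$ and $\kappa+1$.
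\end{remark}

\subsection{Tilted cross gradients}

The optimal algorithm spends almost all of its cost on one guess: a vector in an ellipsoid that predicts the posterior at the optimum. Its other guesses amount to $o(1/\varepsilon)$ bits. We first bound the cost of the main guess, by splitting the ellipsoid into blocks as in \citet{dumer}.

We use the following theorem of \citet{rogers}. There is an absolute constant $C_0\ge1$ such that, for all $k\ge1$ and $T\ge1$, a ball of radius $T$ in $\R^k$ is covered by at most $C_0k^{5/2}T^k$ unit balls. (Rogers treats $k\ge9$. For $k\le8$, the volume bound $(3T)^k$ suffices.)

\begin{lemma}[Covering]\label{lem:cover}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $A\ge2$, and let $\Gamma\in\R^{d\times d}$ be positive semidefinite with trace at most $A$. Then there is a set $\mathcal N(\Gamma)\subset\R^d$ with
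\[
\log|\mathcal N(\Gamma)|\le\frac{(1+\delta)A}{2e}+C_\delta\log^2A
\]
such that every $y\in\Ball(0,1)$ has some $v\in\mathcal N(\Gamma)$ with $(v-y)^\top\Gamma(v-y)\le1+\delta$ and $\|v-y\|^2\le2$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\Gamma$, with eigenvalues $a_i$. Let $J=\lceil\log A/\log(1+\delta)\rceil$. Split the coordinates into $I_0=\{i:a_i\le1\}$ and
\[
I_j=\{i:(1+\delta)^{j-1}<a_i\le(1+\delta)^j\},\qquad1\le j\le J.
\]
Note that $|I_j|\le A$ for $j\ge1$. Consider all tuples $(t_1,\dots,t_J)$ of positive multiples of $\delta/J$ that are at most $2$. For each tuple and each nonempty block $I_j$ with $j\ge1$, cover the centered ball of radius $\sqrt{t_j}$ in $\R^{I_j}$ by balls of radius $\sqrt{t_j}(1+\delta)^{-j/2}$. Let $\mathcal N(\Gamma)$ consist of all concatenations of centers, with zeros on $I_0$. By Rogers's theorem,
\[
|\mathcal N(\Gamma)|\le(2J/\delta)^J\,(C_0A^{5/2})^J\prod_{i\notin I_0}\big((1+\delta)a_i\big)^{1/2}.
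\]
The inequality $\log x\le x/e$ gives the stated cardinality.

Given $y$, choose the tuple with $\|y_{I_j}\|^2\le t_j\le\|y_{I_j}\|^2+\delta/J$, and take the nearest center in each block. Both $(v-y)^\top\Gamma(v-y)$ and $\|v-y\|^2$ are then at most $\|y_{I_0}\|^2+\sum_jt_j\le1+\delta$.
\end{proof}

For the rest of this section, $\Theta=\Ball(0,R)$, the point $\eta$ minimizes $F$, and $\delta\in(0,1/2)$ is fixed. We set
\[
L=BR,\qquad\alpha=\varepsilon^{2/5}.
\]
This choice ensures that $\alpha^3=o(\varepsilon)$ and $\alpha^{-2}\log(1/\varepsilon)=o(1/\varepsilon)$. The notations $O(\cdot)$ and $o(\cdot)$ are uniform over instances and depend only on $L$ and $\delta$. We take $\varepsilon$ small enough in terms of these two constants; in particular, $\alpha\le1/2$.

\begin{definition}[Tilted cross gradient]\label{def:tilt}
Let $\clip$ be the projection onto $[-\alpha,\alpha]$. Given an anchor $\bar\theta\in\Theta$, a vector $v\in\R^d$ and a point $\theta\in\Theta$, define for each $\xi$
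\[
w_s=\clip\big(\ell_s(\theta)-\ell_s(\bar\theta)+\ip{\nabla\ell_s(\bar\theta)}v\big),\qquad\mu_s=\pi_s(\theta)\Big(1+w_s-\sum_{s'}\pi_{s'}(\theta)w_{s'}\Big).
\]
Then $\mu$ is a probability vector. The \emph{tilted cross gradient} is $G(\theta)=\E_\xi\nabla^\mu f(\theta;\xi)$.
\end{definition}

If $v$ is a good guess for $\bar\theta-\eta$, then $w_s$ predicts $\ell_s(\theta)-\ell_s(\eta)$, and $\mu$ predicts the posterior at $\eta$. To make this precise, put
\[
u_\theta=\ip{g_\theta}{\theta-\eta},\qquad b_\theta=u_\theta-(\ell_\theta-\ell_\eta)\ge0.
\]
Call $\theta\in\Theta$ \emph{tame} if $\|\theta-\eta\|\le R$ and $P_\theta(|u_\theta|>\alpha)\le\alpha^3$. The next lemma shows that a single good guess remains valid at all tame points. It needs no smoothness bound on the components.

\begin{lemma}[One guess suffices]\label{lem:tilt}
Let $\bar\theta$ be tame, with $\ip{\nabla F(\bar\theta)}{\bar\theta-\eta}\le\alpha^2$, and suppose that
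\begin{equation}\label{eq:guess}
\E_{\bar\theta}\ip{g_{\bar\theta}}{v-(\bar\theta-\eta)}^2\le2(1-\delta)\varepsilon.
\end{equation}
Then every tame $\theta$ with $F(\theta)>F(\eta)+\varepsilon$ satisfies $\ip{G(\theta)}{\theta-\eta}\ge\delta\varepsilon/2$.
\end{lemma}

\begin{proof}
Write $\Var$ and $\Cov$ for the conditional variance and covariance given $\xi$ under $P_\theta$, averaged over $\xi$.

\textbf{Step 1: two estimates at any tame point.} We have $|u_\theta|\le L$, $|u_\theta-b_\theta|\le L$, and $\E_\theta|u_\theta|^j=O(\alpha^j)$ for $j=1,2,3$. By \eqref{eq:id},
\begin{equation}\label{eq:gap}
0\le F(\theta)-F(\eta)=\E_\xi\log\E_\theta[e^{u_\theta-b_\theta}\,|\,\xi].
\end{equation}
Drop $b_\theta$, and factor out the conditional mean of $u_\theta$. Then use $\log x\le x-1$ and $e^x\le1+x+x^2/2+O(|x|^3)$ for $|x|\le2L$. This gives
\begin{equation}\label{eq:second}
F(\theta)-F(\eta)\le\E_\theta u_\theta+\tfrac12\Var(u_\theta)+O(\alpha^3).
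\end{equation}
Next, $e^{u_\theta}-e^{u_\theta-b_\theta}\ge e^{-L}b_\theta$ and $e^{u_\theta}\le1+u_\theta+O(u_\theta^2)$. Applying $\log x\le x-1$ directly in \eqref{eq:gap} therefore yields
\begin{equation}\label{eq:breg}
\E_\theta b_\theta\le e^L\,\E_\theta u_\theta+O(\alpha^2).
\end{equation}

\textbf{Step 2: reduction to small $b$.} By Definition~\ref{def:tilt},
\begin{equation}\label{eq:G}
\ip{G(\theta)}{\theta-\eta}=\E_\theta u_\theta+\Cov(u_\theta,w).
\end{equation}
Moreover, $|\Cov(u_\theta,w)|\le2\alpha\,\E_\theta|u_\theta|\le2(1+L)\alpha^2$. If $\E_\theta u_\theta\ge(3+2L)\alpha^2$, then \eqref{eq:G} is at least $\alpha^2\ge\varepsilon$, and we are done. Otherwise, \eqref{eq:breg} gives $\E_\theta b_\theta=O(\alpha^2)$. By the hypothesis on $\bar\theta$, it also gives $\E_{\bar\theta}b_{\bar\theta}=O(\alpha^2)$.

\textbf{Step 3: comparison of the two laws.} Let
\[
X=\ell_\theta-\ell_{\bar\theta}=(u_\theta-b_\theta)-(u_{\bar\theta}-b_{\bar\theta}),
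\]
so that $|X|\le2L$. The density $dP_\theta/dP_{\bar\theta}=e^{-X}/\E_{\bar\theta}[e^{-X}|\xi]$ lies in $[e^{-4L},e^{4L}]$. Hence $\E_\theta(b_\theta+b_{\bar\theta})=O(\alpha^2)$ and $\E_{\bar\theta}|X|=O(\alpha)$. The density also equals $1+O(|X|+\E_{\bar\theta}[\,|X|\,|\,\xi])$. The total variation distance between $P_\theta$ and $P_{\bar\theta}$ is therefore $O(\alpha)$.

\textbf{Step 4: accuracy of the prediction.} Let $Y=\ip{g_{\bar\theta}}{v-(\bar\theta-\eta)}$. Then $w=\clip(u_\theta+Y+b_{\bar\theta}-b_\theta)$. The map $\clip$ is $1$-Lipschitz and its range has length $2\alpha$, so
\[
|w-u_\theta|\le\min(|Y|,2\alpha)+\min(b_\theta+b_{\bar\theta},2\alpha)+|u_\theta|\mathbf 1_{|u_\theta|>\alpha}.
\]
We bound the second moments of these three terms under $P_\theta$. By \eqref{eq:guess} and the total variation bound, the first is at most $2(1-\delta)\varepsilon+O(\alpha^3)$. The second is at most $2\alpha\,\E_\theta(b_\theta+b_{\bar\theta})=O(\alpha^3)$. The third is at most $L^2\alpha^3$. Since $\alpha^3=o(\varepsilon)$, Minkowski's inequality gives
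\[
\Var(u_\theta-w)\le\E_\theta(u_\theta-w)^2\le2(1-\delta)\varepsilon+o(\varepsilon).
\]
Finally, $2\Cov(u_\theta,w)\ge\Var(u_\theta)-\Var(u_\theta-w)$. Combining this with \eqref{eq:second} and \eqref{eq:G},
\[
\ip{G(\theta)}{\theta-\eta}\ge F(\theta)-F(\eta)-(1-\delta)\varepsilon-o(\varepsilon)\ge\delta\varepsilon/2.\qedhere
\]
\end{proof}

\subsection{Upper bound}

An algorithm cannot test whether a point is tame, because it does not know $\eta$. Instead it guesses the few times at which a correction is needed. This device comes from the construction of experts by \citet{bps}. Set
\[
\rho=\frac{\delta\varepsilon}4,\qquad K=\Big\lfloor\frac{L^2}{\alpha^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{L^2}{\rho^2}\Big\rfloor+1,\qquad n=\Big\lceil\frac{2NL^2}{\rho^2}\Big\rceil,\qquad A=\frac{(1+\delta)L^2}{(2-3\delta)\varepsilon}.
\]
A \emph{schedule} consists of a set $\mathcal K\subseteq\{1,\dots,N\}$ with at most $K$ elements and a time $t_0\in\{1,\dots,N+1\}$. There are at most $(N+1)^{K+1}$ schedules.

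\paragraph{One trial} Draw a schedule uniformly and start from $\theta_0=0$. For $t=1,\dots,N$, put $\theta=\theta_{t-1}$ and do the following.
\begin{enumerate}
\item \emph{Guess.} If $t=t_0$, set $\bar\theta=\theta$. Let $\hat\Sigma$ be the average of $g_{\bar\theta}g_{\bar\theta}^\top$ over $n$ draws from $P_{\bar\theta}$. Choose $v$ uniformly in $R\cdot\mathcal N(A\hat\Sigma/B^2)$.
\item \emph{Kick.} If $t\in\mathcal K$, draw $(\xi,s)\sim P_\theta$ and a uniform sign $\varsigma$. Set $\theta_t=\Pi(\theta-\varsigma\alpha g_\theta/B^2)$.
\item \emph{Descent.} If $t\notin\mathcal K$, set $\theta_t=\Pi(\theta-\rho\hat G/B^2)$. Here $\hat G$ is the average over $n$ fresh data points of $\nabla f(\theta;\xi)$ if $t<t_0$, and of the cross gradient $\nabla^\mu f(\theta;\xi)$ from Definition~\ref{def:tilt} if $t\ge t_0$.
\end{enumerate}
A trial makes at most $(2N+1)n$ queries, which is polynomial in $1/\varepsilon$.

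\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
\textbf{A guided trial.} For the analysis, consider a trial that knows $\eta$ and builds its schedule as it runs. It stops at its first $\varepsilon$-minimizer. Until then, it kicks exactly when the current point is not tame. It makes its guess at the first tame point with $\ip{\nabla F(\theta)}{\theta-\eta}\le\alpha^2$.

Suppose that the current point satisfies $\|\theta-\eta\|\le R$. We define the success of each operation and bound its conditional probability.
\begin{itemize}
\item A kick succeeds if $\varsigma u_\theta>\alpha$. Since $\theta$ is not tame, this has probability at least $\alpha^3/2$.
\item A descent succeeds if $\hat G$ is within $\rho/R$ of its mean. By Chebyshev's inequality, this has probability at least $1-L^2/(n\rho^2)\ge1-1/(2N)$.
\item The guess succeeds if \eqref{eq:guess} holds. Let $\Sigma=\E_{\bar\theta}g_{\bar\theta}g_{\bar\theta}^\top$. We have $\E\|\hat\Sigma-\Sigma\|^2\le B^4/n$ and $n\ge2L^4/\rho^2$, so $\|\hat\Sigma-\Sigma\|\le2\rho/R^2$ with probability at least $1/2$. Put $z=\bar\theta-\eta$. By Lemma~\ref{lem:cover}, some candidate $v$ satisfies
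\[
(v-z)^\top\hat\Sigma(v-z)\le(2-3\delta)\varepsilon,\qquad\|v-z\|^2\le2R^2.
\]
On the preceding event, this candidate has $(v-z)^\top\Sigma(v-z)\le(2-3\delta)\varepsilon+4\rho=2(1-\delta)\varepsilon$. The guess thus succeeds with probability at least $\frac12\exp\big(-\frac{(1+\delta)A}{2e}-C_\delta\log^2A\big)$.
\end{itemize}

\textbf{Progress.} If $\|g\|\le B$ and $\ip g{\theta-\eta}\ge a>0$, then
\begin{equation}\label{eq:prog}
\|\Pi(\theta-ag/B^2)-\eta\|^2\le\|\theta-\eta\|^2-a^2/B^2.
\end{equation}
Suppose that all operations so far have succeeded. A successful kick satisfies \eqref{eq:prog} with $a=\alpha\ge\rho$. In a descent, the mean of $\hat G$ has inner product at least $2\rho$ with $\theta-\eta$. Before the guess, this holds because $\alpha^2\ge2\rho$. From the guess onward, it is Lemma~\ref{lem:tilt}. A successful descent therefore satisfies \eqref{eq:prog} with $a=\rho$.

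By induction, the iterates stay in $\Ball(\eta,R)$ as long as all operations succeed. The initial squared distance is at most $R^2$, so such a run has at most $K$ kicks and stops, at an $\varepsilon$-minimizer, after fewer than $N$ steps. Multiplying the conditional probabilities, and using $(1-1/(2N))^N\ge1/2$, all operations succeed with probability at least
\[
p_0=\tfrac14(\alpha^3/2)^K\exp\Big(-\frac{(1+\delta)A}{2e}-C_\delta\log^2A\Big).
\]

\textbf{Removing the guide.} Run the guided trial and the trials for all fixed schedules with the same random seeds. When the guided trial succeeds, it coincides up to its stopping time with the trial that follows the schedule it built (with $t_0=N+1$ if it made no guess). A trial with a uniform schedule therefore visits an $\varepsilon$-minimizer with probability at least $p=p_0(N+1)^{-K-1}$. Since $(K+1)\log(1/\varepsilon)=o(1/\varepsilon)$,
\[
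\log\frac1p=\frac{(1+\delta)^2L^2}{2e(2-3\delta)\varepsilon}+o(1/\varepsilon).
\]
Run $\lceil2/p\rceil$ independent trials. With probability at least $1-e^{-2}>3/4$, one of their iterates is an $\varepsilon$-minimizer. Select among all iterates by Remark~\ref{rem:select} with $t=\delta\varepsilon$. The result is a $(1+\delta)\varepsilon$-minimizer with probability at least $1/2$, and the total number of queries is $1/p$ times a polynomial in $1/\varepsilon$. Rescaling $\varepsilon$ gives
\[
\limsup_{\varepsilon\to0}\ \varepsilon\log Q_\infty(\varepsilon)\le\frac{(1+\delta)^3L^2}{2e(2-3\delta)}.
\]
Let $\delta\to0$.
\end{proof}

\section{Applications: checkered regression and REINFORCE}\label{sec:app}

\subsection{Global training of checkered regression}

The model of Example~\ref{ex:cr} has $c^{m-1}$ components. Exact gradient descent can stall on it, for instance at the origin \citep{achab}. SGD needs no condition on the initial point.

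\begin{corollary}[Checkered regression]\label{cor:cr}
Let $\xi=(x,y)$ have any law with $\|x\|\le1$, and let $F(\Omega)=-\E\log p_\Omega(y|x)$.
\begin{enumerate}[(i)]
\item On a closed convex set of diameter $D$, \eqref{eq:sgd} with $\gamma=\varepsilon/(2m)$ reaches an $\varepsilon$-minimizer of $F$ in at most $(2/\varepsilon)\exp(mD^2/\varepsilon)$ expected steps.
\item For fixed $m$ and $\lambda>0$, restarts of the method of Theorem~\ref{thm:ridge} reach an unconstrained $\varepsilon$-minimizer of $F_\lambda$ in $O(\varepsilon^{-1-m/\lambda}\log(1/\varepsilon))$ expected steps.
\end{enumerate}
Apart from the projection, a step takes $O(mc(c+d))$ operations.
\end{corollary}

\begin{proof}
The gradient of the partial loss $\ell_\upsilon$ with respect to $\Omega_k$ is $(\vec\sigma(\Omega_kx)-\mathbf e_{\upsilon_k})x^\top$, where $\mathbf e_j$ is a standard basis vector. Its squared norm is at most $2$. Theorems~\ref{thm:sgd} and~\ref{thm:ridge} thus apply with $B^2=2m$.

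To sample the posterior, compute the circular convolutions $C_k=\vec\sigma(\Omega_kx)\circledast C_{k+1}$ for $k=m,\dots,1$, starting from $C_{m+1}=\mathbf e_0$. Then, for $k=1,\dots,m$, draw $\upsilon_k=j$ with probability proportional to $\sigma_j(\Omega_kx)\,C_{k+1}(y-\upsilon_1-\dots-\upsilon_{k-1}-j)$, with indices taken modulo $c$.
\end{proof}

The exponential dependence on $1/\varepsilon$ in (i) persists outside the oracle model. We use the following hypothesis: there are constants $0<c_1<c_2\le1$ such that no randomized algorithm running in time $2^{o(n)}$ distinguishes $n$-vertex graphs whose maximum cut contains a fraction at least $c_2$ of the edges from those where the fraction is at most $c_1$. It follows from the randomized Gap-ETH \citep{dinur,manurangsi} by the linear-size reductions of \citet{py}.

\begin{proposition}[Hardness]
Under this hypothesis, no randomized algorithm finds an $\varepsilon$-minimizer for checkered regression in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size. This holds even if $m=c=2$ and $\Theta$ is a box inside the unit ball.
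\end{proposition}

\begin{proof}
Let $\Omega_k$ have rows $\omega_k$ and $0$, and put $z_k=\ip{\omega_k}x$. Then $p_\Omega(0|x)=\frac12(1+\tanh(z_1/2)\tanh(z_2/2))$. Given a graph, let $x=(\mathbf e_i-\mathbf e_j)/2$ for a uniform edge $ij$, and let $y=0$. Constrain $(\omega_1,\omega_2)$ to $[-a,a]^{2n}$, where $a^2=1/(2n)$. Uniformly on this box,
\[
F=\log2-\tfrac14\E[z_1z_2]+O(a^4).
\]
We have $z_1z_2\le(z_1^2+z_2^2)/2$, with equality if $\omega_1=\omega_2$. The convex function $\omega_1\mapsto\E z_1^2$ is maximized at a vertex of the box, where it equals $a^2$ times the fraction of edges cut. If $\phi$ is the maximum cut fraction, it follows that $\min F=\log2-\phi/(8n)+O(n^{-2})$. For $\varepsilon=(c_2-c_1)/(16n)$ and large $n$, the value of $F$ at an $\varepsilon$-minimizer distinguishes the two cases.
\end{proof}

\subsection{Global convergence of REINFORCE}

An agent plays episodes of $H$ steps. At step $h$, it sees the history $o_h$ and picks an action $a_h$ from a finite set with probability
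\[
q_\theta(a|o_h)\propto q_0(a|o_h)\,e^{\ip\theta{\varphi(o_h,a)}},\qquad\|\varphi\|\le1.
\]
The environment is arbitrary and need not be Markovian. It is the same in every episode, and it depends on $\theta$ only through the actions. An episode ends with a reward $r\in\{0,1\}$; a return in $[0,1]$ can be replaced by a coin flip with the same mean. The value $J(\theta)=\E r$ is a mixture of log-concave functions, one for each trajectory. After each episode, REINFORCE \citep{williams} performs the update
\[
\theta\leftarrow\Pi\Big(\theta+\gamma\,r\sum_{h=1}^H\nabla\log q_\theta(a_h|o_h)\Big).
\]
A rewarded trajectory is a draw from the posterior, so REINFORCE implements \eqref{eq:sgd} by rejection sampling. Global guarantees for log-linear policies usually involve approximation errors and distribution mismatch \citep{agarwal}, or a separability condition \citep{mousavi}. The next result has a slower rate but needs none of these.

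\begin{theorem}[Agnostic REINFORCE]
Let $\Theta$ be closed and convex, with $\eta\in\Theta\subseteq\Ball(\eta,D)$. Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/(2H)$. From any initial point, the expected number of episodes until $J(\theta_t)\ge J(\eta)-\varepsilon$ is at most $(2/\varepsilon)\exp(HD^2/\varepsilon)$.
\end{theorem}

\begin{proof}
Fix the current point $\theta$. For a trajectory, put $\ell(\theta)=-\sum_h\log q_\theta(a_h|o_h)$ and $g=\nabla\ell(\theta)$. Let $\bar\varphi_\theta(o)$ be the mean feature under $q_\theta(\cdot|o)$. Then $g=U+W$, where
\[
U=\sum_h\big(\bar\varphi_\eta(o_h)-\varphi(o_h,a_h)\big),\qquad W=\sum_h\big(\bar\varphi_\theta(o_h)-\bar\varphi_\eta(o_h)\big).
\]
Since the policy is an exponential family,
\[
b:=\ip g{\theta-\eta}-\ell(\theta)+\ell(\eta)=\sum_h\KL\big(q_\theta(\cdot|o_h)\,\|\,q_\eta(\cdot|o_h)\big).
\]
The Pinsker and Cauchy--Schwarz inequalities give $\|W\|^2\le2Hb$. Hence $\gamma\|g\|^2/2\le\gamma\|U\|^2+b$.

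Let $V$ and $V'$ be the values of $\exp(-\|\cdot-\eta\|^2/(2\gamma))$ before and after the update. If $r=0$, then $V'=V$. If $r=1$, then
\[
V'/V\ge e^{\ip g{\theta-\eta}-\gamma\|g\|^2/2}\ge e^{\ell(\theta)-\ell(\eta)}\big(1-\gamma\|U\|^2\big).
\]
The factor $e^{\ell(\theta)-\ell(\eta)}$ is the density of the episode law under $\eta$ with respect to its law under $\theta$. Under $\eta$, the vector $U$ is a sum of $H$ martingale differences with second moments at most $1$, so its second moment is at most $H$. Consequently,
\[
\E[V'/V]\ge1-J(\theta)+J(\eta)-\gamma H.
\]
This is at least $1+\varepsilon/2$ whenever $J(\theta)<J(\eta)-\varepsilon$. Since $e^{-HD^2/\varepsilon}\le V\le1$, the summation in the proof of Theorem~\ref{thm:sgd}(i) gives the claim.
\end{proof}

\section{Conclusion}

We proved that sampling one component from the posterior makes SGD a global optimizer for sum-log-concave log-losses, in a time that does not depend on the dimension or the number of components. We also identified the leading constant in the exponent of the oracle complexity of this class. Several questions remain open:
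\begin{itemize}
\item Does some step-size schedule improve the constant $1/4$ proved for SGD to the optimal $1/(4e)$?
\item What is the exact exponent under a ridge penalty, between $\kappa-1/2$ and $\kappa+1$?
\item How much does the complexity decrease when the model is well specified?
\end{itemize}

\end{document}
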